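\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}
\newcommand{\sem}[1]{{[\![ #1 ]\!]}}

\begin{document}
\title{Max-Min Policy Iteration, by the Last Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\emph{Max-min} policy iteration solves systems of equations whose right-hand
sides are maxima of minima of affine expressions with non-negative rational
coefficients. Monniaux and Seidl showed that, in exact arithmetic, it
terminates with the least solution whenever all right-hand sides are capped by
a finite bound. Their argument rests on a uniqueness theorem of Gawlitza and
Seidl for the intermediate systems.
We give a short proof from first principles. Its one substantial step is to
take a weighted sum of the equations in the last round in which an unknown of
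positive weight changed its \emph{max}-policy. No fixpoint theorem, limit,
linear programming duality or spectral theory is used.

The uniqueness theorem for bounded systems comes out as a corollary. The same
proof applies to symbolic upper bounds, and thereby yields the least solutions
of unbounded systems.

\keywords{policy iteration \and least solutions \and non-negative matrices}
\end{abstract}

\section{Introduction}\label{sec:intro}

The best inductive bounds on the variables of a numerical program can often be
described as the least solution of a system of equations built from maxima,
minima and monotone affine expressions. Policy iteration attacks such a system
by selecting one argument of each minimum \cite{Costan05} or of each maximum
\cite{GS07a,GS07b}, solving what remains, and revising the selection.
Monniaux and Seidl \cite{MS26} nest the two iterations, so that only linear
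systems $x=Ax+b$ have to be solved. Their main result on this
\emph{max-min} policy iteration is that, for bounded systems, it terminates
with the \emph{least} solution \cite[Theorem~2]{MS26}.

If every matrix $A$ were a contraction, this would be the classical analysis of
policy iteration for games. Here, though, $A$ may be any non-negative matrix.
Thus $I-A$ may be singular, and even when it is not, the finite solution may be
the wrong one. The difficulty is to explain why the algorithm is never misled
by such matrices. In \cite{MS26}, this is settled by importing two facts from
Gawlitza and Seidl \cite{GS11}: each encountered system without maxima has only
one solution above the current valuation, and each encountered linear system
has only one finite solution. A fixpoint argument based on Scott-continuity
then shows that the result is least.

\paragraph{Contributions.}
We prove the theorem without importing either fact. The proof consists of one
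lemma about the matrix $I-A$ (Lemma~\ref{l:switch}) and two short applications
of it, one for the inner loop and one for minimality
(Section~\ref{sec:proof}). It differs from the earlier argument in two ways:
\begin{itemize}
\item No feasibility or uniqueness property is carried through the iteration.
      The induction only records that the valuations increase and are finite
      solutions of their systems.
\item Values are only added, scaled and compared. The proof therefore takes
      place in the rationals, and applies unchanged to symbolic upper bounds
      (Section~\ref{sec:infinity}).
\end{itemize}
In this way, we obtain Theorems 2, 3 and 4 of \cite{MS26}, for every rule that
performs strictly improving switches. The algorithm and these results are due
to Monniaux and Seidl; our contribution is the proof.

\section{Systems of bounded affine equations}\label{sec:systems}

Our running example, a variation of one in \cite{MS26}, is
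\begin{equation}
x = -\infty \;\vee\; (10\wedge -1) \;\vee\;
    \bigl(10\wedge (2x+3)\wedge (x+1)\wedge (x/2+2)\bigr)
\label{eq:example}
\end{equation}
where $\vee$ is maximum and $\wedge$ is minimum. Its least solution is $4$.
If we keep only the last argument of the maximum, there are two finite
solutions, $-3$ and $4$. If we also resolve the minimum, we may obtain
$x=2x+3$, which leads to the wrong one, or $x=x+1$, which has no finite
solution at all.

In general, a \emph{bounded affine rational system} $\Sigma$ over a finite set
$X$ of unknowns has the form \cite[Section~4]{MS26}
\[
x=\bigvee_{j\in J_x} e_{x,j}\quad(x\in X),\qquad
e_{x,0}=-\infty,\qquad
e_{x,j}=\bigwedge_{i\in I_{x,j}} e_{x,j,i}\quad(j\neq 0).
\]
All index sets are finite and contain $0$. Each $e_{x,j,i}$ is an expression
$\sum_{y\in X'}a_y\,y+b$ with $X'\subseteq X$, rational $a_y>0$ and rational
$b$. Moreover, $e_{x,j,0}=M$ for a fixed rational bound $M$.

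A \emph{valuation} is a map $\rho:X\to{\mathbb Q}\cup\{-\infty\}$; because of
the bound, no solution can take the value $+\infty$. We write $\sem{e}\,\rho$
for the value of $e$ at $\rho$. An affine expression has the value $-\infty$
exactly when one of its unknowns has; in matrix notation,
$0\cdot(-\infty)=0$. Valuations, vectors and matrices are compared entry by
entry. The right-hand sides of $\Sigma$ define a monotone map $F$ on
valuations. We call $\rho$ a \emph{pre-solution} if $\rho\leq F(\rho)$, a
\emph{post-solution} if $\rho\geq F(\rho)$, and a \emph{solution} if it is
both. The same words are used for the simplified systems below. Throughout the
paper, $\mathbb Q$ may be replaced with $\mathbb R$.

\section{\emph{Max-min} policy iteration}\label{sec:algorithm}

A \emph{max}-policy $\pi$ selects $\pi(x)\in J_x$ for each unknown $x$. It
yields the system $\Sigma^\pi$ of equations $x=e_{x,\pi(x)}$, whose right-hand
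sides define a monotone map $F^\pi\leq F$. The unknowns in
$X^\pi=\{x\mid\pi(x)\neq0\}$ are called \emph{active}. A \emph{min}-policy
$\mu$ for $\pi$ selects $\mu(x)\in I_{x,\pi(x)}$ for each active $x$. It yields
the system $\Sigma^{\pi,\mu}$ of affine equations $x=e_{x,\pi(x),\mu(x)}$,
$x\in X^\pi$. A vector indexed by $X^\pi$ is regarded as a valuation by giving
the value $-\infty$ to all other unknowns.

The algorithm starts from $\pi_0\equiv0$ and $\rho_0\equiv-\infty$. For
$t=1,2,\ldots$, it returns $\rho_{t-1}$ if this is a solution of $\Sigma$, and
otherwise performs \emph{round} $t$:
\begin{enumerate}
\item Choose $\pi=\pi_t\neq\pi_{t-1}$ \emph{reluctantly}: every unknown $x$
      that is \emph{switched}, i.e., has $\pi_t(x)\neq\pi_{t-1}(x)$, must
      satisfy $\sem{e_{x,\pi(x)}}\,\rho_{t-1}>\rho_{t-1}(x)$.
      Let $\rho'_t=F^{\pi}(\rho_{t-1})$.
\item Start the inner loop with $\mu_0\equiv0$ and $\sigma_0\equiv M$ on
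      $X^\pi$.
\item As long as $\sigma_s$ does not solve $\Sigma^\pi$, choose
      $\mu_{s+1}\neq\mu_s$ such that
      $\sem{e_{x,\pi(x),\mu_{s+1}(x)}}\,\sigma_s<\sigma_s(x)$ wherever the two
      policies differ. Let $\sigma_{s+1}$ be the least solution of
      $\Sigma^{\pi,\mu_{s+1}}$ above $\rho'_t$.
\item Let $\rho_t$ be the last $\sigma_s$.
\end{enumerate}
The algorithm of \cite{MS26} is the instance in which every improvable unknown
moves to a best choice.\footnote{As printed in \cite[Section~4]{MS26}, the test
of the inner loop evaluates the selected argument instead of the whole minimum,
and Fig.~3 there has argmax for argmin. We follow the intended reading, which
is the one used in the examples of that paper.}

For equation \eqref{eq:example}, the first round gives $\rho_1(x)=-1$. The
second round selects the last argument of the maximum. Starting from
$\sigma_0(x)=10$, it moves to $x=x/2+2$ and finds the solution $4$. The two
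harmful equations $x=2x+3$ and $x=x+1$ have something in common: neither has a
finite post-solution above $-1$. We show next that the existence of such a
post-solution is all that is needed.

\section{Termination and minimality}\label{sec:proof}

We proceed by induction on the rounds. Suppose that round $t$ is entered, and
that
\begin{equation}
\rho_0\leq\dots\leq\rho_{t-1},\quad
\text{each $\rho_r$ ($r<t$) solves $\Sigma^{\pi_r}$ and is finite on
$X^{\pi_r}$.}
\label{eq:hyp}
\end{equation}
This holds for $t=1$. Step~1 can be carried out, since
$\rho_{t-1}=F^{\pi_{t-1}}(\rho_{t-1})\leq F(\rho_{t-1})$ and $\rho_{t-1}$ is
not a solution. In the passage from $\rho_{r-1}$ to $\rho'_r$, switched
unknowns gain strictly, while all others keep their values. So active unknowns
stay active, and for $1\leq r\leq t$,
\begin{equation}
\rho_{r-1}\leq\rho'_r,\quad\text{strictly at switched unknowns,}\quad
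\text{and $\rho'_r>-\infty$ on $X^{\pi_r}$.}
\label{eq:gain}
\end{equation}
Let $\pi=\pi_t$. As $\rho'_t$ is finite on $X^\pi$, the expressions
$e_{x,\pi(x)}$ only mention unknowns at which $\rho_{t-1}$ is finite, and these
are active. For \emph{every} \emph{min}-policy $\mu$, the system
$\Sigma^{\pi,\mu}$ therefore reads $x=Ax+b$ with a square matrix $A\geq0$
indexed by $X^\pi$. It has the finite pre-solution $\rho'_t$, because
$\rho'_t=F^\pi(\rho_{t-1})\leq F^\pi(\rho'_t)\leq A\rho'_t+b$.

\begin{lemma}\label{l:switch}
Assume \eqref{eq:hyp}, and let $\mu$ be any \emph{min}-policy such that
$\Sigma^{\pi,\mu}$ has a finite post-solution $w\geq\rho_{t-1}$. Then $I-A$ has
a non-negative inverse. Consequently, $\Sigma^{\pi,\mu}$ has exactly one finite
solution, which lies above all its finite pre-solutions and below all its
finite post-solutions.
\end{lemma}

\begin{proof}
We claim that $\lambda\leq\lambda A$ implies $\lambda\leq0$, for every row
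vector $\lambda$. Suppose that $\lambda$ is a counterexample. Since $A\geq0$,
so is $\lambda\vee0$. We may thus assume that $\lambda\geq0$, with non-empty
support $S\subseteq X^\pi$.

Every active unknown has been switched at some time. Let $r\leq t$ be the
\emph{last} round in which an unknown of $S$ was switched, and let
$u=\rho_{r-1}$. Then $\pi_r$ and $\pi$ agree on $S$, so \eqref{eq:gain} gives
\[
u(x)\;\leq\;\rho'_r(x)\;\leq\;(Au+b)(x)\qquad(x\in S),
\]
where the first inequality is strict at least once. The middle terms are
finite. Hence $u$ is finite on the support of $\lambda A$, which contains $S$.
Summing with the weights $\lambda$, we obtain the first inequality in
\begin{equation}
0\;<\;(\lambda A-\lambda)\,u+\lambda b
 \;\leq\;(\lambda A-\lambda)\,w+\lambda b\;\leq\;0 .
\label{eq:chain}
\end{equation}
The second holds since $\lambda A-\lambda\geq0$ and $u\leq\rho_{t-1}\leq w$,
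and the third since $Aw+b\leq w$. This contradiction proves the claim.

If $\lambda(I-A)=0$, the claim applied to $\pm\lambda$ gives $\lambda=0$. So
$I-A$ is invertible. Each row $\lambda$ of $-(I-A)^{-1}$ satisfies
$\lambda(I-A)\leq0$, and thus $\lambda\leq0$. For the last statement, multiply
$(I-A)\,v\leq b$, or $(I-A)\,v\geq b$, by $(I-A)^{-1}$.
\qed
\end{proof}

\noindent
What remains is the usual analysis of policy iteration. In the inner loop, the
post-solution $w$ is the previous iterate.

\begin{lemma}\label{l:min}
Assume \eqref{eq:hyp}. Then the inner loop of round $t$ is well defined and
terminates. Each $\sigma_s$ is the only finite solution of
$\Sigma^{\pi,\mu_s}$, and $\sigma_s\geq\rho'_t$.
\end{lemma}

\begin{proof}
The assertions on $\sigma_s$ hold for $s=0$, as all right-hand sides are
bounded by $M$. Suppose that they hold for $s$, and that $\sigma_s$ does not
solve $\Sigma^\pi$. Since $F^\pi(\sigma_s)\leq\sigma_s$, a policy $\mu_{s+1}$
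can be chosen. Then $\sigma_s$ is a post-solution of $\Sigma^{\pi,\mu_{s+1}}$,
but not a solution. By Lemma~\ref{l:switch} with $w=\sigma_s$, this system has
exactly one finite solution $\sigma$, and $\rho'_t\leq\sigma\leq\sigma_s$.
Solutions above $\rho'_t$ are finite, so
$\sigma_{s+1}=\sigma$.\footnote{Nothing changes if solutions $\tau\geq\rho'_t$
with entries $+\infty$ are admitted in step~3: the vector $\sigma\wedge\tau$ is
a finite post-solution, so $\sigma\leq\tau$ by Lemma~\ref{l:switch}.}
Thus each step decreases $\sigma_s$. As $\mu_s$ determines $\sigma_s$, no
\emph{min}-policy occurs twice.
\qed
\end{proof}

\noindent
For minimality, the post-solution $w$ is the competitor itself. We obtain
Theorems 2 and 3 of \cite{MS26}:

\begin{theorem}\label{t:main}
For a bounded affine rational system $\Sigma$, every run of \emph{max-min}
policy iteration terminates. The result is a solution that lies below every
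post-solution of $\Sigma$, and hence is the least solution. Each iterate
$\sigma_s$ is obtained by solving one non-singular system of linear equations
over the rationals.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:min}, round $t$ ends with a solution $\rho_t\geq\rho'_t$ of
$\Sigma^{\pi_t}$. By \eqref{eq:gain}, this establishes \eqref{eq:hyp} for the
next round, with $\rho_t\neq\rho_{t-1}$. The $\rho_t$ are therefore distinct.
Each of them is determined by one of finitely many pairs $(\pi,\mu)$, so the
algorithm stops, and it does so at a solution of $\Sigma$. The statement on
$\sigma_s$ is part of Lemma~\ref{l:min}.

Let $w$ be a post-solution of $\Sigma$. Certainly $\rho_0\leq w$. Assume that
$\rho_{t-1}\leq w$, and let $\pi=\pi_t$. Then $\rho'_t\leq F^\pi(w)\leq w$, so
$w$ is finite on $X^\pi$. Let $\mu$ select, in each minimum, an argument that
is least \emph{at $w$}. Then the restriction of $w$ to $X^\pi$ is a
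post-solution of $\Sigma^{\pi,\mu}$, whereas $\rho_t=F^\pi(\rho_t)$ is a
pre-solution. Lemma~\ref{l:switch} gives $\rho_t\leq w$.
\qed
\end{proof}

\noindent
This completes the proof of the main result. The uniqueness property from which
\cite{MS26} starts, called there \emph{concavity} of the \emph{max}-iterates,
was not needed, but it now follows.

\begin{corollary}\label{c:concave}
In every run for a bounded affine rational system, $\rho_t$ is the greatest
solution of $\Sigma^{\pi_t}$, and the only one above $\rho'_t$.
\end{corollary}

\begin{proof}
Let $v$ solve $\Sigma^{\pi_t}$. Then $v\vee\rho'_t$ is a finite pre-solution of
the last affine system of round $t$. So $v\leq\rho_t$ by Lemma~\ref{l:switch},
taking $w=\rho_t$. If $v\geq\rho'_t$, then also $\rho_t\leq v$: the induction
step for minimality above uses only $\rho_{t-1}\leq w$ and $F^\pi(w)\leq w$,
and thus applies to $w=v$.
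\qed
\end{proof}

\section{Dealing with unbounded systems}\label{sec:infinity}

The equation $x=-\infty\vee0\vee(x+1)$ has the least solution $\infty$. If its
right-hand side is capped by any $M\geq0$, the least solution becomes $M$.
Following \cite[Section~5]{MS26}, we treat the cap as a symbol $z$, and let
$e_{x,j,0}=z$. For $-\infty<M\leq\infty$, let $\Sigma_M$ be the system in which
$z$ is replaced with $M$. Thus $\Sigma_\infty$ is the unbounded system. Its
valuations may take the value $\infty$, where $-\infty+\infty=-\infty$.

A \emph{symbolic run} computes with $-\infty$ and with pairs
$(\eta,\beta)\in{\mathbb Q}^2$, ordered lexicographically. The symbol $z$
denotes $(1,0)$, and a constant $b$ denotes $(0,b)$. In
Section~\ref{sec:proof}, the entries of $A$ and $\lambda$ are scalars, and all
we used about finite values is that they form a linearly ordered vector space.
So that section applies word for word, and every symbolic run ends with a
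solution $\rho_N$. Since $(I-A)^{-1}\geq0$, all pairs in its valuations have
$\eta\geq0$. Let $\alpha_M(-\infty)=-\infty$ and
$\alpha_M(\eta,\beta)=\eta M+\beta$, with $0\cdot\infty=0$. We recover
Theorem~4 of \cite{MS26}:

\begin{theorem}\label{t:limit}
For every symbolic run with result $\rho_N$, there is a finite $M_0$ such that
for all finite $M\geq M_0$,
\begin{enumerate}
\item applying $\alpha_M$ to all valuations gives a run for $\Sigma_M$ with the
      same \emph{max}- and \emph{min}-policies;
\item $\alpha_M\circ\rho_N$ is the least solution of $\Sigma_M$.
\end{enumerate}
Moreover, $\alpha_\infty\circ\rho_N$ is the least solution of $\Sigma_\infty$.
\end{theorem}

\begin{proof}
The unknowns and the expressions $e_{x,j,i}$ take finitely many values during
the run. Choose $M_0$ such that $\alpha_M$ is strictly monotone on these values
for all finite $M\geq M_0$. Being linear, $\alpha_M$ commutes with the
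evaluation of affine expressions. By induction along the run, all comparisons
then have the same outcome for $\Sigma_M$, and $\alpha_M\circ\sigma_s$ is a
finite solution of the corresponding affine system. By Lemma~\ref{l:min}, it is
the one that the algorithm selects. This proves (1), and (2) follows from
Theorem~\ref{t:main}.

On $-\infty$ and the pairs with $\eta\geq0$, the map $\alpha_\infty$ is
monotone and commutes with sums and positive multiples. Hence
$\alpha_\infty\circ\rho_N$ solves $\Sigma_\infty$. If $w$ is any solution of
$\Sigma_\infty$, then $w\wedge M$ is a post-solution of $\Sigma_M$.
Theorem~\ref{t:main} gives $\alpha_M\circ\rho_N\leq w$ for all finite
$M\geq M_0$, and therefore $\alpha_\infty\circ\rho_N\leq w$.
\qed
\end{proof}

\section{Related Work}\label{sec:related}

\emph{Max}-policy iteration for program analysis is due to Gawlitza and Seidl
\cite{GS07a,GS07b,GS11}. So is the insight that strict improvement, started
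from $-\infty$, makes the encountered systems well behaved. Their account in
\cite{GS12} works with \emph{feasible} fixpoints: the unknowns are partitioned
according to their local dependencies, and on each block the fixpoint must be
the least one above some strictly smaller pre-fixpoint. That theory covers
monotone order-concave operators, whereas our proof uses that the expressions
are affine. Monniaux and Seidl \cite{MS26} introduced the inner
\emph{min}-policy iteration and the symbolic bounds used here. Their further
results, on value iteration for integers and floating-point numbers, on
witnesses and on relational domains, are not treated in this paper.

Policy iteration goes back to Howard \cite{Howard60}, and its use for games to
Hoffman and Karp \cite{HK66}. The descent argument in Lemma~\ref{l:min} is the
classical one. Akian and Gaubert \cite{AG13} analyze the nested iteration for
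non-negative matrices, assuming that \emph{all} pairs of policies have spectral
radius below $1$. Adj\'e et al.\ \cite{AGG08} and Baldan et al.\ \cite{BEKP23}
compute least fixpoints by policy iteration for non-expansive maps. The
\emph{stable} improvements of \cite{BEKP23} correspond to reluctant switches.
Equation \eqref{eq:example} satisfies neither assumption.

Lemma~\ref{l:switch} has several ancestors. In strategy improvement for mean
payoff games, one sums inequalities around a cycle to see that strict switches
only create cycles of positive weight; see Bj\"orklund and Vorobyov
\cite{BV07}. The first inequality of \eqref{eq:chain} is a weighted form of
that argument: for unit coefficients and the indicator vector $\lambda$ of a
cycle, it reads $\lambda b>0$. For stochastic shortest paths, Bertsekas and
Tsitsiklis \cite{BT91} show that a policy with a finite post-solution is
proper. They \emph{assume} that improper policies have infinite cost, and the
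last switch takes the place of such an assumption. Finally, the passage from
the claim on $\lambda$ to a non-negative inverse is the standard
characterization of Collatz's monotone matrices \cite[Chapter~6]{BP94}.

\section{Conclusion}\label{sec:conclusion}

The correctness of \emph{max-min} policy iteration for bounded affine systems
comes down to the chain of inequalities \eqref{eq:chain}. If $I-A$ has no
non-negative inverse, some weighted sum of the residuals $Ax+b-x$ is monotone
in $x$. The last switch made this sum positive, so there is no finite
post-solution above the current valuation. The algorithm thus never selects
such a matrix, and no such matrix can attain the minima at a competing
solution. The argument relies on exact comparisons; whether it has a useful
counterpart in the presence of rounding is left open.

\end{document}
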